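# Exact Rates in the Uniform Strong Law for Random Lines and Flats

Claude

*Autonomous unpublished manuscript*

**Summary.** The volume of a subset of the unit cube of $\mathbb R^d$ is estimated from its sections by $n$ independent isotropic uniform random $k$-flats, $1\le k<d$. We find the order of the expected largest error over all Borel sets whose boundaries have $t$-neighbourhoods of volume at most $Lt$ $(0<t\le1)$. The result holds for all $n$ and all $L$ above a constant. For lines in the plane the order is $\min\{1,\sqrt{L/n}\}$, and a bound $L$ on the length of the boundary suffices. For lines in $\mathbb R^3$ and fixed $L$ it is $\sqrt{\log n\,\log\log n/n}$. The uniform strong law over these classes holds exactly when $L=o(n^{1/(d-k)})$.

**Key words:** *integral geometry, random lines, random flats, empirical processes, discrepancy.*

## Introduction

The mean length cut from a figure by random lines is, up to a known factor, an unbiased estimator of its area. Koll (1994, Theorem 2.3) proved that it converges almost surely and uniformly over any uniformly bounded class of planar figures whose boundaries are rectifiable and meet the lines in at most $N$ points. That theorem gives no rate, keeps $N$ fixed and is confined to the plane.

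We remove these three restrictions. In the plane the expected uniform error has order $\min\{1,\sqrt{N/n}\}$ for $N$ above a constant, and the bound on intersections may be replaced by a bound on the perimeter. The law remains true for growing $N$ if and only if $N=o(n)$. Under a Minkowski-type bound on the boundary, Theorem 2.3 below gives the exact order for flats of every dimension $k\ge1$ in every $\mathbb R^d$. There are four regimes, and lines in three-dimensional space form one of their own.

The closest sharp results known to us concern random points, that is, $k=0$. Leighton and Shor (1989) found the rate $n^{-1/2}(\log n)^{3/4}$ for planar minimax matching by comparing the discrepancy of a region with its perimeter. Shor and Yukich (1991) treated $d\ge3$. Cheng, Otto and Palmieri (2026) and Cheng, Otto, Palmieri and Wachtel (2026) established the leading-order asymptotics in the plane. These works use the near independence of counts in disjoint regions. Flats lack this property, and the exponent $3/4$ does not occur for them. The Buffon discrepancy of Steinerberger (2026) is a different problem, in which a set is designed and then tested by all lines.

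Several tools are borrowed. Approximation by one half-space in each dyadic cube is the wedgelet idea of Donoho (1999). Square sums of flatness numbers go back to Dorronsoro (1985) and Jones (1990); see Casey, Tolsa and Villa (2025) for related half-space coefficients. Their control through non-monotonicity along lines follows Cheeger, Kleiner and Naor (2011) and Naor and Young (2018). The lower bound in codimension two adapts the multiscale constructions of Ajtai, Komlós and Tusnády (1984) and of Leighton and Shor.

Section 1 contains the geometry. Section 2 contains the main theorem, its proof and its consequences.

## 1. Facts about random flats and about boundaries

Let $1\le k<d$, $m=d-k$ and $U=[0,1)^d$. Fix a convex body $K\supset U$. Let $g_1,g_2,\dots$ be independent $k$-flats, distributed by the normalized motion-invariant measure on the flats that meet $K$. Positive constants $c,C$ depend only on $d$ and $K$, and $\asymp$ means equality up to such constants. We write $|A|$ for volume, $\mathcal H^s$ for Hausdorff measure and $\partial D$ for the topological boundary.

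Put $\sigma(g,A)=c_0\mathcal H^k(g\cap A)$, with $c_0$ chosen so that $\mathrm E\sigma(g_1,A)=|A|$ for Borel $A\subset U$. The estimator and its error are
$$F_n(A)=\frac1n\sum_{i=1}^n\sigma(g_i,A),\qquad \nu_n(A)=F_n(A)-|A|.$$
We abbreviate $\sigma(g_1,A)$ to $\sigma(A)$ and $\int f\,d\nu_n$ to $\nu_n(f)$. For Borel $A,A'\subset U$,
$$\sigma(A)\le C(\operatorname{diam}A)^k,\qquad \mathrm P(g_1\cap A\ne\emptyset)\le C(\operatorname{diam}A)^m,\tag{1}$$
$$\mathrm E\,\sigma(A)\sigma(A')=c_1\int_A\int_{A'}|x-y|^{-m}\,dx\,dy.\tag{2}$$
Formula (2) is of Blaschke–Petkantschin type (Schneider and Weil (2008), Chapter 7). It follows by taking polar coordinates about $x$ within the flat. If $d\ell$ is the invariant measure on lines and $S$ is closed, then
$$\int\#(\ell\cap S)\,d\ell\le C\,\mathcal H^{d-1}(S)\tag{3}$$
(Federer (1969), 2.10.25).

Let $\pi_e$ be the orthogonal projection along $e$. For a bounded convex set $B$ and a Borel set $D$,
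$$|B\cap D|\,|B\setminus D|\le C(\operatorname{diam}B)^{d+1}\sup_e\mathcal H^{d-1}\big(\pi_e(B\cap\partial D)\big).\tag{4}$$
Indeed, if $x\in B\cap D$ and $x+v\in B\setminus D$, then the line $x+\mathbb Rv$ meets $B\cap\partial D$. Integrate first in $x$ and then in $v$.

By (1), a cube $Q\subset U$ of side $r$ with $nr^m\ge1$ satisfies
$$\mathrm E\,\nu_n(Q)^4\le C|Q|^4(nr^m)^{-2}.\tag{5}$$
Fix an integer $q_0$ such that every cube of side $1/q_0$ is hit with probability at most $1/2$. If $A\subset U$ lies in such a cube, $\sigma(A)\le b$ and $n\mathrm E\sigma(A)^2\ge cb^2$, then
$$\mathrm E\,\nu_n(A)_+\ge c'\big(\mathrm E\sigma(A)^2/n\big)^{1/2}.\tag{6}$$
To see this, note that $\operatorname{Var}\sigma(A)\ge\frac12\mathrm E\sigma(A)^2$ by Cauchy–Schwarz. Hence $\mathrm E\nu_n(A)^4\le C(\mathrm E\nu_n(A)^2)^2$, and Hölder's inequality gives (6).

In codimension two, thin sets behave differently for $d=3$ and for $d\ge4$. For $0<t\le1$ put
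$$\kappa(t)=\log(e/t)\ \text{ if } d=3,\qquad \kappa(t)=1\ \text{ if } d\ge4 .$$

**LEMMA 1.1.** *Let $m=2$. Suppose that $A\subset U$ has diameter at most $2dr$ and lies in a slab of width $2tr$, where $0<t\le1$. Suppose that $A'$ satisfies the same conditions with $r',t'$. Then*
$$\mathrm E\,\sigma(A)\sigma(A')\le C\kappa(t)\,\frac{r'}r\,(t\,r^{d-1})(t'\,r'^{\,d-1}).$$

PROOF. For all $y$ and $s$ we have $|A\cap B(y,s)|\le C\min\{s^d,\,trs^{d-1},\,tr^d\}$. Therefore
$$\int_A|x-y|^{-2}dx=2\int_0^\infty|A\cap B(y,s)|\,s^{-3}ds\le C\kappa(t)\,t\,r^{d-2}.$$
Now use (2) and $|A'|\le Ct'r'^{\,d}$. q.e.d.

The next lemma measures flatness by means of lines. Write $B_s$ for the open ball of radius $s$ about the origin. Given $D$ and a ball $B$, put $w_B(\ell)=\operatorname{diam}(\ell\cap B\cap\partial D)$, with $\operatorname{diam}\emptyset=0$. On $\ell\cap B$ the function $1_D$ is constant on each side of an interval of length $w_B(\ell)$.

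**LEMMA 1.2.** *Let $D\subset\mathbb R^d$ be Borel and $\varepsilon=\int w_{B_8}(\ell)\,d\ell$. Then some half-space $H$ satisfies $|(D\triangle H)\cap B_1|\le C\sqrt\varepsilon$.*

PROOF. We may assume that $\varepsilon$ is small. Write $w=w_{B_8}$. For convex $\Omega\subset B_8$, let $W(A,\Omega)$ be the measure of the pairs $(x,z)\in\Omega^2$ with
$$1_A(x)=1_A(z)\ne1_A\big(\tfrac{x+z}2\big).$$
Clearly $|W(A,\Omega)-W(A',\Omega)|\le C|(A\triangle A')\cap\Omega|$. For $A=D$, the midpoint of such a pair lies between two points of $\ell\cap B_8\cap\partial D$, where $\ell$ is the line through $x$ and $z$. In coordinates $s,s'$ on $\ell$ we have $dx\,dz=c|s-s'|^{d-1}ds\,ds'\,d\ell$. Hence $W(D,B_8)\le C\varepsilon$.

*Step 1: a first half-space.* We claim that, for small $\varepsilon$, some half-space $H$ has $|(D\triangle H)\cap B_8|\le|B_1|/4$.

The integral of $|1_D(x+v)-1_D(x)|$ over $\{x:\ x,x+v\in B_8\}$ is at most $C|v|$ plus the integral of $w$ over the lines parallel to $v$. Averaging over $|v|<s$ shows that $1_D$ is within $C(s+\varepsilon)$ in $L^1(B_8)$ of its mollification at scale $s$. So every sequence of sets with $\varepsilon\to0$ has a subsequence converging in $L^1(B_8)$ to a set $A\subset B_8$ with $W(A,B_8)=0$.

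Let $x,z\in B_8$ be density points of $A$. The continuous function $y\mapsto\int1_A(y+v)1_A(y-v)\,dv$ is positive at $(x+z)/2$, so almost every nearby point lies in $A$. Thus the density points of $A$ form an open midpoint-convex set, which is therefore convex. The same holds for $B_8\setminus A$. Separating these two convex sets shows that $A$ agrees almost everywhere in $B_8$ with a half-space. This proves the claim.

*Step 2: points far from $\partial H$.* If $y\in(D\triangle H)\cap B_7$ and $\operatorname{dist}(y,\partial H)\ge1$, then $(y-v,y+v)$ is counted in $W(D,B_8)$ for at least half of the $v\in B_1$. So these points $y$ have total volume at most $C\varepsilon$. If $\partial H$ misses $B_2$, we are done. Assume that it meets $B_2$.

*Step 3: reduction to a graph.* Choose a unit vector $e$, within angle $1/100$ of the outer normal of $H$, for which the integral of $w$ over the lines parallel to $e$ is at most $C\varepsilon$. Use coordinates $(p,t)\in e^\perp\times\mathbb R$ and let $\Gamma=\{|p|<2,\ |t|<6\}\subset B_7$. For $|p|<2$ put
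$$h(p)=-4+\int_{-4}^41_D(p,t)\,dt,\qquad b(p)=\int_{4<|t|<6}|1_D(p,t)-1_{\{t<0\}}|\,dt .$$
Step 2 gives $\int b\le C\varepsilon$.

On the line over $p$, the function $1_D$ is within $w$ in $L^1(-6,6)$ of a $\{0,1\}$-valued function with at most one jump. If $w+b<1$, that function must be $1_{\{t<\tau\}}$ with $|\tau|\le4+w+b$. It follows that
$$\int_{-6}^6|1_D(p,t)-1_{\{t<h(p)\}}|\,dt\le C(w+b),$$
and this bound is trivial if $w+b\ge1$. Hence $A=\{t<h(p)\}$ satisfies $|(A\triangle D)\cap\Gamma|\le C\varepsilon$ and $W(A,\Gamma)\le C\varepsilon$.

*Step 4: the graph is nearly affine.* Put $\delta=h(\frac{p+p'}2)-\frac12(h(p)+h(p'))$, so that $|\delta|\le8$. Whenever $s$ and $s'$ lie strictly between $0$ and $\delta/4$, the points $(p,h(p)+s)$ and $(p',h(p')+s')$ form a pair counted in $W(A,\Gamma)$. Thus $\iint\delta^2\,dp\,dp'\le C\varepsilon$, and so
$$\int_{|p|<1}\int_{|v|<1}|h(p+v)+h(p-v)-2h(p)|\,dv\,dp\le C\sqrt\varepsilon .$$
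Let $\varphi$ be a smooth even probability density supported in $\{|v|<1\}$. Integrating the second difference against $\frac12\varphi(v)$ gives $h*\varphi-h$. Integrating it against $\frac12\partial_i\partial_j\varphi(v)$ gives $\partial_i\partial_j(h*\varphi)$. All these functions therefore have norm at most $C\sqrt\varepsilon$ in $L^1(\{|p|<1\})$. By Poincaré's inequality, applied twice, $h$ is within $C\sqrt\varepsilon$ of an affine function in this norm. The subgraph of that function is the required half-space. q.e.d.

Dyadic cubes are half-open. Those of level $j$ have side $r_j=2^{-j}$, and $\hat Q$ denotes the parent of $Q$. If $Q$ has side $r_Q$, let $Q^\circ\subset Q^*\subset Q^{**}$ be the concentric closed balls of radii $\sqrt d\,r_Q$, $2\sqrt d\,r_Q$ and $6\sqrt d\,r_Q$. Each lies in the corresponding ball of $\hat Q$. Put
$$\beta(Q)=\min_H\frac{|(D\triangle H)\cap Q^*|}{|Q|},$$
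where $H$ runs over the open half-spaces, including those that contain or miss $Q^*$.

**LEMMA 1.3.** *For every Borel set $D$, $\ \sum_Q\beta(Q)^2r_Q^{d-1}\le C\,\mathcal H^{d-1}(\partial D)$, the sum being over all dyadic cubes.*

PROOF. Assume that the right side is finite. By Lemma 1.2 and scaling,
$$\beta(Q)^2r_Q^{d-1}\le C\int r_Q^{-1}\,w_{8Q^*}(\ell)\,d\ell .$$
For almost every $\ell$ the set $\ell\cap\partial D$ is finite. Then $w_{8Q^*}(\ell)$ is the total length of those gaps between its consecutive points that lie in $8Q^*$. A gap of length $s$ is counted for at most $C$ cubes of each level, and only when $r_Q\ge cs$. Hence $\sum_Qr_Q^{-1}w_{8Q^*}(\ell)\le C\,\#(\ell\cap\partial D)$. Apply (3). q.e.d.

Finally, let $\mathcal A(Q)$ be the set of affine functions $a$ with $|\nabla a|=1$ that vanish somewhere in $Q^\circ$. For $a\in\mathcal A(Q)$ and $a'\in\mathcal A(\hat Q)\supset\mathcal A(Q)$,
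$$\big|(\{a>0\}\triangle\{a'>0\})\cap Q^*\big|\asymp r_Q^{d-1}\sup_Q|a-a'|.\tag{7}$$
The upper bound holds because the set lies in the slab $|a|\le C\sup_Q|a-a'|$. For the lower bound, scale to $r_Q=1$. By compactness we may assume that $a'$ is close to $a$. Then $\{a'=0\}$ is the graph of a small affine function over $\{a=0\}$, and the volume dominates the $L^1$ norm of this function on a fixed ball. Since all norms on affine functions are equivalent, (7) follows.

## 2. Exact rate of uniform consistency of the volume estimator, obtained by approximation on all dyadic scales

We use two published inequalities. The first is contained in Theorems 1.1(c) and 1.2(c) of Klein and Rio (2005). For a single function it is Bernstein's inequality. The second is due to Finner (1992).

**THEOREM 2.1.** *Let $\xi_1,\dots,\xi_n$ be independent and identically distributed, and let $\mathcal F$ be a countable class of measurable functions with $|f|\le b$ and $\mathrm Ef(\xi_1)=0$. Put $Y=\sup_{\mathcal F}\sum_if(\xi_i)$ and $V=n\sup_{\mathcal F}\mathrm Ef(\xi_1)^2$. For $x>0$, each of $\mathrm P(Y\ge\mathrm EY+x)$ and $\mathrm P(Y\le \mathrm EY-x)$ is at most*
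$$\exp\Big(-\frac{x^2}{2V+4b\,\mathrm EY+3bx}\Big).\qquad\diamond$$

**THEOREM 2.2.** *Let $Y_1,\dots,Y_l\ge0$ be functions of finitely many independent random elements, each of which is an argument of at most $M$ of the $Y_i$. Then $\mathrm E\prod_iY_i\le\prod_i(\mathrm EY_i^M)^{1/M}$.* $\diamond$

**2.1. The rate theorem.** Consider three classes of Borel sets $D\subset U$:

- $\mathcal M(L)$ consists of the sets with $|\{x:\operatorname{dist}(x,\partial D)\le t\}|\le Lt$ for $0<t\le1$.
- $\mathcal P(L)$ consists of the sets with $\mathcal H^{d-1}(\partial D)\le L$.
- $\mathcal K(N)$, for $d=2$, consists of the sets whose boundary is rectifiable and meets almost every line in at most $N$ points.

The last condition is Koll's hypothesis, in the form in which his proof uses it. Crofton's formula gives $\mathcal K(N)\subset\mathcal P(2N)$. For $D\in\mathcal M(L)$, $L\ge1$ and $j\ge0$,
$$\#\{Q\text{ of level }j:\ Q^*\cap\partial D\ne\emptyset\}\le CLr_j^{1-d}.\tag{8}$$
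In particular $\mathcal M(L)\subset\mathcal P(CL)$.

Put $\Delta_n(\mathcal D)=\sup_{D\in\mathcal D}|F_n(D)-|D||$. Expectations of suprema are outer expectations. All lower bounds will come from finite subclasses.

**THEOREM 2.3.** *There is $L_0=L_0(d,K)$ with the following property. For $L\ge L_0$ and $n\ge1$ put $\rho=\min\{1,Ln^{-1/m}\}$ and $\lambda=2+\log(1/\rho)$. Then*
$$\mathrm E\,\Delta_n(\mathcal M(L))\asymp\psi(\rho):=\begin{cases}\sqrt\rho,& m=1,\\[2pt] \rho\sqrt{\lambda\log\lambda},& m=2,\ k=1,\\[2pt] \rho\sqrt\lambda,& m=2,\ k\ge2,\\[2pt] \rho,& m\ge3.\end{cases}$$
*If $m=1$, the same holds for $\mathcal P(L)$. If $d=2$, it also holds for $\mathcal K(L)$.*

For $m\ge2$ the class $\mathcal M(L)$ cannot be replaced by $\mathcal P(L)$. The set $D=U\cap\bigcup_{i\le n}g_i$ then has $\mathcal H^{d-1}(\partial D)=|D|=0$, whereas $F_n(D)=F_n(U)\to1$.

PROOF. Since $\Delta_n\le C$ always, in the upper bounds (Parts A–C) we may assume that $\rho$ is below a small constant.

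**Part A. Upper bound for $m=1$.** It suffices to treat $D\in\mathcal P(L)$. Choose $j_1$ with $1/n\le r_{j_1}<2/n$. For dyadic $Q\subset U$ put $e_Q=|D\cap Q|/|Q|$ and $p_Q=\mathcal H^{d-1}(Q\cap\partial D)$. By (4),
$$\int_Q|1_D-e_Q|\le Cr_Qp_Q.\tag{9}$$
We have the pointwise identity
$$1_D=e_U1_U+\sum_{j=1}^{j_1}\ \sum_{\text{level }j}(e_Q-e_{\hat Q})1_Q+\sum_{\text{level }j_1}(1_D-e_Q)1_Q.\tag{10}$$
The coefficients of level $j$ are bounded by $1$, and (9) gives $\sum|e_Q-e_{\hat Q}||Q|\le C\min\{1,Lr_j\}$. By Hölder's inequality, level $j$ contributes to $|\nu_n(D)|$ at most
$$C\min\{1,Lr_j\}^{3/4}\Big(\sum_{\text{level }j}|Q|^{-3}\nu_n(Q)^4\Big)^{1/4}.\tag{11}$$
The last factor does not depend on $D$, and by (5) its mean is at most $C(nr_j)^{-1/2}$. The sum of the means of (11) over $j$ is thus at most $C\sqrt{L/n}$. The first term of (10) contributes at most $Cn^{-1/2}$.

For the last term of (10), write $r=r_{j_1}$. We claim that every hyperplane $g$ satisfies
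$$\int_{g\cap Q}|1_D-e_Q|\,d\mathcal H^{d-1}\le Cr^{d-1}x_Q,\qquad x_Q:=\min\{1,p_Qr^{1-d}\}.$$
Choose a coordinate direction in which the unit normal of $g$ has a component of size at least $d^{-1/2}$. The chords of $Q$ in this direction that meet $\partial D$ cover a part of $g$ of measure at most $\sqrt d\,p_Q$. On every other chord $1_D$ is constant, so the rest of the integral is at most $\sqrt d\,r^{-1}\int_Q|1_D-e_Q|\le Cp_Q$. The bound $Cr^{d-1}$ is trivial, and the claim follows.

Let $N_Q$ be the number of sampled hyperplanes that meet $Q$. By (1), $\mathrm EN_Q^4\le C$. Also $\sum x_Q|Q|\le Lr$. So the last term of (10) contributes at most
$$CLr+C\sum x_Q|Q|N_Q\le CLr+C(Lr)^{3/4}\Big(\sum|Q|N_Q^4\Big)^{1/4}.\tag{12}$$
The mean of the right side is at most $C\rho^{3/4}\le C\sqrt\rho$.

**Part B. Upper bound for $m\ge3$.** Replace $n$ flats by a Poisson number of flats with mean $n$, keeping the factor $1/n$, and call the resulting error $\tilde\nu$. This changes the expected supremum by at most $Cn^{-1/2}\le C\rho$. Let $\partial_jD$ be the family of cubes of level $j$ in $U$ that meet $\partial D$.

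*Claim.* Suppose that each cube $Q\subset U$ of level $j$ is declared *marked* by a rule that depends only on the flats meeting $Q$, and that each is marked with probability at most $p$. Then
$$\mathrm E\sup_{D\in\mathcal M(L)}r_j^{d-1}\,\#\{Q\in\partial_jD\text{ marked}\}\le C_*L\,p^{1/4}.\tag{13}$$

We use induction on $j$, for all $p$ and all rules at once. Let $p_0$ be a small constant. For $p\ge p_0$ the claim follows from (8) if $C_*$ is large. For $0<p<p_0$ choose $s\ge1$ with $\frac12p^{-1/4}<2^s\le p^{-1/4}$. If $j\le s$, counting all marked cubes gives the bound $2^jp\le p^{3/4}$.

If $j>s$, let $X_T$ be the number of marked cubes of level $j$ in a cube $T$ of level $j-s$. Mark $T$ when $X_T>p^{1/2}2^{sd}$. This rule depends only on the flats meeting $T$. A flat meets at most $M=C2^{sk}$ of the subcubes of $T$. Sort the flats according to the set of subcubes they meet; this splits the Poisson process into independent parts. As in Gavinsky, Lovett, Saks and Srinivasan (2015), Theorem 2.2 gives $\mathrm Ee^{X_T/M}\le\exp(2p2^{sd}/M)$. So $T$ is marked with probability at most
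$$\exp\big(-c(p^{1/2}-2p)2^{sm}\big)\le\exp(-c'p^{-1/4})\le p^3 .$$
Each cube of $\partial_jD$ lies in a cube of $\partial_{j-s}D$. We use (8) for the unmarked $T$ and the induction hypothesis for the marked ones. The left side of (13) is then at most
$$2^s\big(CLp^{1/2}+C_*Lp^{3/4}\big)\le(C+C_*p_0^{1/4})Lp^{1/4}\le C_*Lp^{1/4}.$$
This proves the claim.

Choose $j_1$ with $1\le nr_{j_1}^m<2^m$. For $Q$ of level $j\le j_1$, let $Y_Q$ be the sum of $|\tilde\nu(Q')|$ over the children $Q'$ of $Q$. By (1) and Bernstein's inequality for Poisson sums,
$$\mathrm P\big(Y_Q>u|Q|(nr_j^m)^{-1/2}\big)\le Ce^{-cu}.$$
Apply (13) to these events and integrate over $u>0$:
$$\mathrm E\sup_D\sum_{Q\in\partial_jD}Y_Q\le CLr_j^{1-m/2}n^{-1/2}.$$
A cube that misses $\partial D$ lies inside or outside $D$. Hence, unless $D$ is $U$ or empty, it is a disjoint union of children of cubes in $\partial_jD$, $j<j_1$, and of the sets $D\cap Q$ with $Q\in\partial_{j_1}D$. For the latter, $|\tilde\nu(D\cap Q)|\le Y_Q+|Q|$. Therefore
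$$\mathrm E\sup_D|\tilde\nu(D)|\le Cn^{-1/2}+CLr_{j_1}+CLn^{-1/2}\sum_{j\le j_1}r_j^{1-m/2}\le C\rho .$$

**Part C. Upper bound for $m=2$.** Here the terms of the last sum would all be equal. To do better, we approximate $D$ by half-spaces and estimate all scales near a point together.

Put $J=\lceil\log_2(1/\rho)\rceil$ and $\kappa=\kappa(J^{-1/2})$. Choose levels $j_0,j_1$ with
$$\frac1{2L}<r_{j_0}\le\frac1L,\qquad\sqrt{J/n}\le r_{j_1}<2\sqrt{J/n}.$$
Then $1\le j_1-j_0\le J$. We call the cubes of level $j_0$ in $U$ *top cubes*. For $j_0\le j\le j_1$ let
$$\theta_j=\max\{J^{-1/2},\,2^{-(j_1-j)/2}\},$$
and write $\theta_Q=\theta_j$ for $Q$ of level $j$. These numbers are nondecreasing in $j$, and $\sum_j\theta_j^2\le C$.

*Step 1: labels.* For each cube $Q$ of these levels, fix a maximal $\theta_Qr_Q$-separated subset of $\mathcal A(Q)$ in the supremum norm on $Q$. Its elements, together with the constants $+\infty$ and $-\infty$, are the *labels* of $Q$.

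Given labels $a$ of $Q$ and $a'$ of $\hat Q$, put $f_Q=(1_{\{a>0\}}-1_{\{a'>0\}})1_Q$ and
$$t_Q=\begin{cases}\min\{1,\ \theta_Q+r_Q^{-1}\sup_Q|a-a'|\}&\text{if }a\text{ and }a'\text{ are finite},\\ \theta_Q&\text{if }a=\pm\infty\text{ and }f_Q\equiv0,\\ 1&\text{otherwise.}\end{cases}$$
In every case $\{f_Q\ne0\}$ lies in a slab of width $2t_Qr_Q$.

The family $\mathcal A(Q)$ is parametrized by a sphere $S^{d-1}$ times an interval. So $Q$ has at most $C\theta_Q^{-d}$ labels, and for fixed $a'$ at most $C(s/\theta_Q)^d$ of them have $t_Q\le s$. Consequently
$$\sum_a(\theta_Q/t_Q)^{d+1}\le C.\tag{14}$$
Define the normalized errors
$$Z_Q=\frac{\nu_n(f_Q)}{t_Q\,r_Q^{d-1}\sqrt{\kappa/n}}.$$

*Step 2: chains.* Let $T$ be a top cube, let $x$ be the centre of a cube of level $j_1$ in $\mathbb R^d$, and let $j_0<i\le j_1$. The *chain* $\mathcal C=\mathcal C(T,x,i)$ consists of the cubes $Q\subset T$ of levels $i,\dots,j_1$ with $x\in Q^{**}$. It has at most $C$ members of each level, and it contains the parent of each member of level greater than $i$. A *labelling* gives a label to each member and to each parent of a member of level $i$.

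Fix a labelled chain and a unit vector $(v_Q)_{Q\in\mathcal C}$. By Lemma 1.1, $|\operatorname{Cov}(Z_Q,Z_{Q'})|\le C2^{-|j-j'|}$ for cubes of levels $j$ and $j'$. Hence $\sum v_QZ_Q$ has variance at most $C$. It is a sum of $n$ independent centred terms, and by (1), with $k=d-2$, each is bounded by
$$C\Big(\sum_j\frac1{n\theta_j^2r_j^2}\Big)^{1/2}\le C\Big(\sum_j\frac{2^{-(j_1-j)}}J\Big)^{1/2}\le\frac C{\sqrt J}.$$
The supremum over $v$ is $Y=(\sum_{\mathcal C}Z_Q^2)^{1/2}$, and $\mathrm EY\le C\sqrt J$. Theorem 2.1 therefore gives $\mathrm P(Y>Cu/\sqrt J)\le e^{-u}$ for $u\ge J$. We take
$$u=C_1J+(d+1)\sum_{\mathcal C}\log(t_Q/\theta_Q)$$
with a large constant $C_1$. Since $\log(t_Q/\theta_Q)\le\sqrt J\,t_Q$ and $\#\mathcal C\le CJ$, we have $u\le CJ(1+\sum_{\mathcal C}t_Q^2)^{1/2}$. Thus, except with probability $e^{-u}$,
$$\sum_{\mathcal C}Z_Q^2\le CJ\Big(1+\sum_{\mathcal C}t_Q^2\Big).\tag{15}$$

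For a given $T$ there are at most $CJ2^{dJ}$ nonempty chains. The parents at level $i-1$ can be labelled in at most $(CJ^{d/2})^C$ ways. We sum over the remaining labels by (14), beginning at the finest level. The sum of $e^{-u}$ over all labelled chains in $T$ is then at most $e^{(C_2-C_1)J}$, where $C_2$ does not depend on $C_1$.

Call $T$ *good* if the following three conditions hold:

1. Inequality (15) holds for every labelled chain in $T$.
2. $|\nu_n(T\cap\{a>0\})|\le C|T|\rho\sqrt J$ for every label $a$ of $T$.
3. $F_n(Q)\le C|Q|$ for every $Q\subset T$ of level $j_1$.

Conditions 2 and 3 involve at most $e^{CJ}$ sets, each lying in a cube of side $r$ with $nr^2\ge J$. By (1) and Bernstein's inequality, the error for such a set exceeds $C'r^d\sqrt{J/(nr^2)}$ with probability at most $2e^{-cC'J}$ for $C'\ge1$. With suitable constants, $T$ therefore fails to be good with probability at most $4^{-J}\le\rho^2$.

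For any $D$ we have $|\nu_n(D\cap T)|\le F_n(T)+|T|$, and by (5) the right side has $L^2$ norm at most $C|T|$. By Cauchy–Schwarz, the top cubes that are not good contribute at most $C\rho$ to $\mathrm E\Delta_n$. The rest of Part C is deterministic.

*Step 3: the labels of a set.* Fix $D\in\mathcal M(L)$, and let $G_Q$ be a half-space attaining $\beta(Q)$. If $\partial G_Q$ meets $Q^\circ$, write $G_Q=\{a>0\}$ with $a\in\mathcal A(Q)$, and let $a_Q$ be a finite label nearest to $a$. Otherwise let $a_Q=+\infty$ if $Q^\circ\subset G_Q$, and $a_Q=-\infty$ if not. Put $H_Q=\{a_Q>0\}$. We claim that, for $Q$ of level greater than $j_0$,
$$t_Q\le C\big(\theta_Q+\beta(\hat Q)\big),\tag{16}$$
$$f_Q\not\equiv0\ \Longrightarrow\ \min\{|\hat Q^*\cap D|,\ |\hat Q^*\setminus D|\}\ge c\,r_Q^d.\tag{17}$$

By minimality, $|(G_Q\triangle G_{\hat Q})\cap Q^*|\le C\beta(\hat Q)r_Q^d$. Inequality (16) is trivial if $a_Q$ is infinite and $f_Q\equiv0$. Three cases remain.

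- If both labels are finite, (16) follows from (7).
- Suppose that $a_Q$ is finite and $a_{\hat Q}$ is not. A ball of radius $\sqrt d\,r_Q/2$ about a point of $\partial G_Q\cap Q^\circ$ lies in $Q^*\cap\hat Q^\circ$. The sets $G_Q$ and $G_{\hat Q}$ differ on half of it, so $\beta(\hat Q)\ge c$.
- Suppose that $a_Q$ is infinite and $f_Q(y)\ne0$. The ball of radius $\sqrt d\,r_Q/2$ about $y$ lies in $Q^\circ$, and $H_{\hat Q}$ differs from $G_Q$ on at least half of it. Within this ball, $H_{\hat Q}\triangle G_{\hat Q}$ has volume at most $C\theta_Qr_Q^d$. So $\theta_Q+\beta(\hat Q)\ge c$.

This proves (16). For (17), let $S$ be $Q$ or $\hat Q$. Comparing $G_S$ with a half-space that misses $S^*$ gives $|G_S\cap S^*|\le2|D\cap S^*|$. If $f_Q\not\equiv0$, then $a_S\ne-\infty$ for at least one of the two cubes, and for that cube $|G_S\cap S^*|\ge cr_Q^d$. The same argument applies to the complements.

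*Step 4: weights.* To add up the inequalities (15), we use Frostman's construction and keep its intermediate stages. Let $\mu_{j_1}$ give mass $r_{j_1}^{d-1}$ to the centre of each cube of level $j_1$ in $\mathbb R^d$ that meets $\partial D$. By (8), its total mass is at most $CL$. Obtain $\mu_j$ from $\mu_{j+1}$ by scaling the measure down to mass $r_j^{d-1}$ in each cube of level $j$ where its mass is larger. Then $\mu_j\le\mu_{j+1}$.

For every cube $S$ of level $j$ and every direction $e$,
$$c\,\mathcal H^{d-1}\big(\pi_e(S\cap\partial D)\big)\le\mu_j(S)\le r_j^{d-1}.$$
The first inequality is clear at level $j_1$ and whenever $\mu_j(S)=r_j^{d-1}$. Otherwise it follows, with the same $c$, by summing over the children of $S$.

For $Q\subset U$ of level $j\in(j_0,j_1]$ put $\omega_Q=\mu_j(Q^{**})$. Then $\omega_Q\le Cr_Q^{d-1}$, and the weights of any one level sum to at most $CL$. Every cube of level $j$ that meets $\hat Q^*$ lies in $Q^{**}$. So (17) and (4) give
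$$f_Q\not\equiv0\ \Longrightarrow\ \omega_Q\ge c\,r_Q^{d-1}.\tag{18}$$
By (16) and Lemma 1.3,
$$\sum_Q\omega_Qt_Q^2\le CL\sum_j\theta_j^2+C\sum_Q\beta(\hat Q)^2r_Q^{d-1}\le CL.\tag{19}$$

For an atom $x$ and $0<s<\mu_{j_1}\{x\}$, let $i$ be the least level greater than $j_0$ with $\mu_i\{x\}>s$. A cube $Q\subset T$ of level $j>j_0$ belongs to $\mathcal C(T,x,i)$ exactly when $x\in Q^{**}$ and $\mu_j\{x\}>s$. For a given $x$, at most $C$ top cubes have a nonempty chain. Apply (15) to those that are good, integrate over $s$ and sum over $x$. Writing $\sum'$ for the sum over cubes inside good top cubes, we obtain
$$\sum\nolimits'\omega_QZ_Q^2\le CJ\Big(L+\sum\omega_Qt_Q^2\Big)\le CJL.\tag{20}$$

*Step 5: summation.* For each top cube,
$$1_{D\cap T}=1_{H_T\cap T}+\sum_{\substack{Q\subset T\\ j_0<\text{level}\le j_1}}f_Q+\sum_{\substack{Q\subset T\\ \text{level }j_1}}(1_D-1_{H_Q})1_Q .$$
Sum over the good $T$ and apply $\nu_n$. By condition 2, the first terms give at most $C\rho\sqrt J$. A term of the last sum vanishes unless $Q^*$ meets $\partial D$. By (8) and condition 3, these terms give at most $CLr_{j_1}\le C\rho\sqrt J$. Finally, by (18)–(20) and Cauchy–Schwarz,
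$$\sum\nolimits'|\nu_n(f_Q)|\le C\sqrt{\kappa/n}\,\sum\nolimits'\omega_Qt_Q|Z_Q|\le CL\sqrt{J\kappa/n}.$$
Thus $\mathrm E\Delta_n(\mathcal M(L))\le C\rho\sqrt{J\kappa}\le C\psi(\rho)$.

**Part D. Lower bounds from cubes.** Let $\gamma\le1$ be a small constant, and put
$$L_0=q_0/\gamma,\qquad q_1=q_0\lceil n^{1/m}\rceil,\qquad q=\min\{\lfloor\gamma L\rfloor,q_1\}.$$
Then $q\ge q_0$ and $q/q_1\asymp\rho$. By (2) and (6), a cube $Q\subset U$ of side $r\in[1/q_1,1/q_0]$ satisfies $\mathrm E\nu_n(Q)_+\ge c|Q|(nr^m)^{-1/2}$.

Divide $U$ into cubes of side $1/q$. If $\gamma$ is small, every union of them lies in $\mathcal M(L)\cap\mathcal P(L)$, and also in $\mathcal K(L)$ when $d=2$. The union of those with $\nu_n(Q)>0$ shows that $\mathrm E\Delta_n\ge c\rho^{m/2}$. This settles $m=1$. It also settles every $m$ when $\rho$ is bounded below.

Next divide $U\cap\{x_d<q/q_1\}$ into cubes of side $r=1/q_1$. For any union of them, the $t$-neighbourhood of the boundary has volume at most $Cqt$. For $t\le r$ this follows by counting faces. For $r<t\le1$ it holds because the whole slab has thickness $qr$. So these unions lie in $\mathcal M(L)$. Selecting again the cubes with $\nu_n(Q)>0$ gives $\mathrm E\Delta_n\ge cqr\ge c'\rho$. This settles $m\ge3$.

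**Part E. Lower bound for $m=2$ and small $\rho$.** Let $R=1/q$, so that $1/L\le R\le C/L$. In this part put
$$J=\Big\lfloor\frac{\log(1/\rho)}{2\log d}\Big\rfloor,\qquad s_j=Rd^{-j},\qquad\theta=\frac{c_2}{\sqrt J},\qquad\kappa=\kappa(\theta),$$
where $c_2$ is a small constant. Then $ns_j^2\ge1/\rho$ for $j\le J$. In each cube $T$ of the grid of side $R$ we construct a random graph over the base of $T$.

*The construction.* Triangulate the base by the hyperplanes $p_i\in s_j\mathbb Z$ and $p_i-p_{i'}\in s_j\mathbb Z$. These triangulations refine one another. Up to a translation and a permutation of coordinates, a simplex $S$ of stage $j$ is $\{0<p_1<\dots<p_{d-1}<s_j\}$. Its interior contains the vertex $s_{j+1}(1,\dots,d-1)$ of stage $j+1$. Let $\varphi_S$ be the piecewise affine hat function of this vertex. It vanishes outside $S$, and it satisfies $0\le\varphi_S\le1$ and $|\nabla\varphi_S|\le C/s_j$.

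Let $h_0$ be the height of the centre of $T$. Suppose that $j<J$ and that $h_j$ is affine on the simplices of stage $j$. For such a simplex put
$$A_S=\{(p,t):\ p\in S,\ 0\le t-h_j(p)<\theta s_j\varphi_S(p)\},\qquad Z_S=\frac{\nu_n(A_S)}{\theta s_j^{d-1}\sqrt{\kappa/n}}.$$
*Accept* $S$ if $|\nabla h_j|\le1$ on $S$ and $Z_S>\alpha$, where the constant $\alpha>0$ is fixed below. Let $h_{j+1}=h_j+\theta s_j\sum\varphi_S$, the sum being over the accepted simplices.

The function $h_J$ is $2$-Lipschitz, and its graph stays in $T$. Let $D$ be the union over $T$ of the parts of $T$ below these graphs. Its boundary lies in the graphs and the faces of the grid, so $D\in\mathcal M(L)$ if $\gamma$ is small.

*The slope is rarely too large.* Call $p$ *stopped* if $|\nabla h_j(p)|>1$ for some $j\le J$. In that case also $|\nabla h_J(p)|>1$. The gradient of $\varphi_S$ has mean zero on $S$, where $\nabla h_j$ is constant. By orthogonality,
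$$\int|\nabla h_J|^2\le C\theta^2JR^{d-1}\le R^{d-1}/4$$
for small $c_2$. So the stopped points always occupy at most a quarter of the base.

*Many simplices are accepted.* Fix $p$ outside the faces of the simplices. Let $I(p)$ be the set of stages at which the simplex containing $p$ is accepted. A prescribed value $I$ of $I(p)$ determines the sets $A_S$ over $p$ at all stages. Call them $A_0,\dots,A_{J-1}$, and call their normalized errors $Z_0,\dots,Z_{J-1}$. For fixed $I$ these sets are not random. We consider only those $I$ for which $p$ is not stopped.

Each $A_j$ contains a layer of vertical thickness $\theta s_j/2$ and slope at most $1$ over a ball $B\subset\mathbb R^{d-1}$ of radius $cs_j$. By (2),
$$\mathrm E\sigma(A_j)^2\ge c(\theta s_j)^2\int_B\int_B\frac{dy\,dy'}{(|y-y'|+\theta s_j)^2}\ge c\,\kappa\,\theta^2s_j^{2d-2}.$$
Moreover $\sigma(A_j)\le Cs_j^{d-2}$, and $n\theta^2s_j^2\ge1$ for small $\rho$. By (6) there is a constant $\alpha>0$ with $\mathrm E(Z_j)_+\ge8\alpha$ for all such sets. This fixes $\alpha$.

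The variable $Y_I=\sum_{j\notin I}(Z_j)_+$ is the maximum of $\sum_{j\notin I}v_jZ_j$ over $v_j\in\{0,1\}$. By Lemma 1.1, these sums have variance at most $CJ$. The term of a single flat is bounded by $C\sum_j(\theta s_j\sqrt n)^{-1}\le C\sqrt{J\rho}\le1$. If $\#I\le J/2$, then $4\alpha J\le\mathrm EY_I\le CJ$. Theorem 2.1 now gives
$$\mathrm P(Y_I\le\alpha J)\le e^{-c_3J}.$$
On the other hand, $I(p)=I$ forces $Y_I\le\alpha J$.

Choose a constant $\delta\in(0,1/2)$ such that at most $e^{c_3J/2}$ sets $I$ have $\#I\le\delta J$. The probability that $p$ is not stopped and $\#I(p)\le\delta J$ is then at most $e^{-c_3J/2}$, which is at most $1/4$ for small $\rho$. Together with the bound on the stopped points, this gives
$$\mathrm E\int\#I(p)\,dp\ge\tfrac12\delta JR^{d-1}.$$

The set $D\cap T$ is the disjoint union of the lower half of $T$, whose error has mean zero, and of the accepted sets $A_S$. Each accepted set has error at least $\alpha\theta\sqrt{\kappa/n}\,\mathcal H^{d-1}(S)$. Summing over the $R^{-d}$ cubes, we get
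$$\mathrm E\,\nu_n(D)\ge cR^{-1}\theta J\sqrt{\kappa/n}\ge c'\rho\sqrt{J\kappa}\ge c''\psi(\rho).$$
This completes the proof of the theorem. q.e.d.

**2.2. Strong consistency and the limit law.** The first corollary contains Koll's theorem and shows how fast the class may grow.

**COROLLARY 2.1.** *Let $L_n\ge L_0$ and $\mathcal D_n=\mathcal M(L_n)$. If $m=1$ one may take $\mathcal D_n=\mathcal P(L_n)$ instead, and if $d=2$ also $\mathcal D_n=\mathcal K(L_n)$. Then*
$$\Delta_n(\mathcal D_n)\to0\ \text{ a.s.}\quad\Longleftrightarrow\quad L_n=o(n^{1/m}).$$
*For lines in $\mathbb R^3$ and fixed $L\ge L_0$, almost surely for all large $n$,*
$$\Delta_n(\mathcal M(L))\asymp L\sqrt{\frac{\log n\,\log\log n}n}.$$

PROOF. Write $\rho_n=\min\{1,L_nn^{-1/m}\}$. By Theorem 2.3 and Markov's inequality, $\Delta_n\le C\psi(\rho_n)$ on a compact set of samples of probability at least $1/2$. By the bounded differences inequality (McDiarmid (1989)), the Hamming distance from the sample to this set exceeds $C\sqrt{n\log n}$ with probability at most $n^{-2}$. Replacing one flat changes $\Delta_n$ by at most $C/n$. By the Borel–Cantelli lemma, almost surely for large $n$,
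$$\Delta_n(\mathcal D_n)\le C\psi(\rho_n)+C\sqrt{\log n/n}.$$
Now apply the bounded differences inequality to the maximum over the finite subclasses used in Parts D and E. Almost surely for large $n$,
$$\Delta_n(\mathcal D_n)\ge c\psi(\rho_n)-C\sqrt{\log n/n}.$$
Both assertions follow. q.e.d.

**COROLLARY 2.2.** *Fix $L\ge L_0$. If $m=1$, then $\sqrt n\,\nu_n$ converges weakly in $\ell^\infty(\mathcal P(L))$ to a tight centred Gaussian process with covariance*
$$c_1\int_D\int_{D'}|x-y|^{-1}dx\,dy-|D||D'|.$$
*If $m\ge2$, then $\sqrt n\,\Delta_n(\mathcal M(L))\to\infty$ in probability.*

PROOF. Let $m=1$, and let $f_{D,i}=\sum e_Q1_Q$, the sum being over the cubes of level $i$. By (11) and (12), for $n\ge2^i$,
$$\mathrm E\sup_{D\in\mathcal P(L)}\sqrt n\,|\nu_n(1_D-f_{D,i})|\le CL^{3/4}\big(2^{-i/4}+n^{-1/4}\big).$$
For fixed $i$, the process $D\mapsto\sqrt n\,\nu_n(f_{D,i})$ is a continuous linear image of a finite-dimensional vector that obeys the central limit theorem. Letting $n\to\infty$ and then $i\to\infty$ proves asymptotic tightness. The finite-dimensional limits are Gaussian, and (2) gives their covariance.

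For $m\ge2$ we have $\sqrt n\,\psi(\rho)\to\infty$. By bounded differences, the maxima over the finite subclasses of Parts D and E fluctuate about their means only by $O(n^{-1/2})$. q.e.d.

## References

Ajtai, M., Komlós, J. and Tusnády, G. (1984) On optimal matchings. Combinatorica, **4**, 259–264.

Casey, E., Tolsa, X. and Villa, M. (2025) Quantitative Carleson's conjecture for Ahlfors regular domains. arXiv:2505.10666.

Cheeger, J., Kleiner, B. and Naor, A. (2011) Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. Acta Math., **207**, 291–373.

Cheng, X., Otto, F. and Palmieri, M. (2026) Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

Cheng, X., Otto, F., Palmieri, M. and Wachtel, A. (2026) A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

Donoho, D. L. (1999) Wedgelets: nearly minimax estimation of edges. Ann. Statist., **27**, 859–897.

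Dorronsoro, J. R. (1985) A characterization of potential spaces. Proc. Amer. Math. Soc., **95**, 21–31.

Federer, H. (1969) Geometric Measure Theory. Springer, New York.

Finner, H. (1992) A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., **20**, 1893–1901.

Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015) A tail bound for read-$k$ families of functions. Random Structures Algorithms, **47**, 99–108.

Jones, P. W. (1990) Rectifiable sets and the traveling salesman problem. Invent. Math., **102**, 1–15.

Klein, T. and Rio, E. (2005) Concentration around the mean for maxima of empirical processes. Ann. Probab., **33**, 1060–1077.

Koll, T. (1994) An example of uniform strong laws of random lines. Acta et Commentationes Universitatis Tartuensis, **968**, 5–16.

Leighton, T. and Shor, P. (1989) Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica, **9**, 161–187.

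McDiarmid, C. (1989) On the method of bounded differences. In: Surveys in Combinatorics 1989, Cambridge Univ. Press, 148–188.

Naor, A. and Young, R. (2018) Vertical perimeter versus horizontal perimeter. Ann. of Math., **188**, 171–279.

Schneider, R. and Weil, W. (2008) Stochastic and Integral Geometry. Springer, Berlin.

Shor, P. W. and Yukich, J. E. (1991) Minimax grid matching and empirical measures. Ann. Probab., **19**, 1338–1348.

Steinerberger, S. (2026) Buffon discrepancy and the Steinhaus longimeter. arXiv:2603.27807.
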